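# Sharp Localization of Critical Points for Random Generative Networks Without Expansion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the objective $f(x)=\frac12\|AG(x)-Ay\|^2$, where $G$ is a ReLU network with Gaussian weights and biases, $y$ is an arbitrary target, and $A$ is the identity or a Gaussian measurement matrix. Song, Fan and Lafferty localized the critical points of $f$ near the origin for networks of constant depth in which each layer is much wider than the last. We prove localization for every depth $d$ and every ordering of the widths, with absolute constants and an explicit radius. For latent dimension $k$, it suffices to have widths of order $d(k+\log d)$ and a number of measurements of order $k+\log d$. The radius is optimal whenever it is small, and we find the exact limiting size of the critical points. We also show that when the radius is $\rho\ll1$, the critical points form a much smaller cluster, of diameter $O(\rho^2\log(1/\rho))$, which gradient descent reaches in $O(\log\log(1/\rho))$ steps. The proof chains a martingale indexed by the input, fixing the activation pattern of each layer at a scale set by that layer's own width.

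## 1 Introduction

A generative network $G:\mathbb R^k\to\mathbb R^n$ is fitted to a signal $y$ by searching over its input. With measurements $Ay$, the search minimizes

$$f(x)=\tfrac12\|AG(x)-Ay\|^2 .$$

For a trained network this is a hard nonconvex problem. The *surfing* procedure of Song, Fan and Lafferty (2019) first solves it for the randomly initialized network, and then follows the solution through training. Their main result, Theorem 3.1 of that paper, supports the first stage. It states that $-x$ is a descent direction outside a ball of radius $C'\varepsilon(1+\|y\|)$, provided that each width $n_i$ exceeds $n_{i-1}$ by a factor of order $\varepsilon^{-2}\log(1/\varepsilon)\log n_i$. The last hidden layer therefore needs more than $k\varepsilon^{-2d}$ neurons, and the constants depend on the depth $d$ in an unspecified way.

This paper determines the radius and removes the expansion. At fixed depth we need only $k\varepsilon^{-2}$ neurons per layer and $k\varepsilon^{-2}$ measurements, and neither order can be lowered. At general depth the hypothesis involves the widths only through the sum of their reciprocals.

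We then look inside the ball. All critical points lie close to one explicit, asymptotically Gaussian vector. Their distance from one another is at most the square of the radius, up to a logarithm. As a consequence, the first stage of surfing approximates the global minimizer to this finer accuracy after a few gradient steps.

## 2 Background and Previous Results

Bora et al. (2017) proposed minimizing $f$ as a method for compressed sensing. Hand and Voroninski (2017) described its landscape when $G$ is Gaussian, has no biases, and has $y$ in its range. Huang et al. (2021) derived a convergent algorithm in that setting. Both rely on the Weight Distribution Condition, a concentration property that each layer must satisfy on its entire input space. This condition forces expansion, and Song et al. (2019) inherit it when they add biases and an arbitrary target.

Later work relaxed the assumptions for networks without biases and targets in the range. Daskalakis et al. (2020) proved the Weight Distribution Condition with accuracy $\varepsilon$ when $n_i\gtrsim\varepsilon^{-2}\log(1/\varepsilon)\,n_{i-1}$. Joshi et al. (2021) allowed contracting layers, using a different algorithm with $n_i\gtrsim5^ik$ and $m\gtrsim2^dk$ measurements, up to logarithms. Cocola (2022) restricted the condition to the range of the preceding layers. He obtained uniform control of the gradient when

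$$n_i\ge C_\varepsilon\,k\sum_{h<i}\log\frac{en_h}{k},\qquad m\ge C_\varepsilon\,k\sum_{h\le d}\log\frac{en_h}{k},$$

where $C_\varepsilon$ is polynomial in $1/\varepsilon$. His recovery theorem takes $\varepsilon\lesssim d^{-90}$. The sums come from counting linear pieces, so widening one layer raises the requirement on all later ones. No such terms occur below. Our results concern a target independent of the network, and do not address the recovery of a planted input.

Several tools that we use have earlier sources. Hanin and Nica (2020) used the sign symmetry of the weights to show that the sum of reciprocal widths governs the Jacobian at one input. Dirksen et al. (2026) combined chaining with counts of sign changes to find the Lipschitz constant of networks without biases, at equal widths of order $kd^6\log(ed)$. Bounding sign changes through the number of small preactivations is a device found in Plan and Vershynin (2014) and Allen-Zhu et al. (2019). The new ingredient here is a chain of approximations that treats narrow and wide layers differently at each scale and keeps a martingale structure across layers.

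## 3 Theoretical Results

We use the model of Song et al. (2019):

$$G(x)=V\sigma(W_d\cdots\sigma(W_1x+b_1)\cdots+b_d),\qquad \sigma(t)=\max(t,0).$$

Here $n_0=k$, and $W_i\in\mathbb R^{n_i\times n_{i-1}}$ and $b_i\in\mathbb R^{n_i}$ have $\mathcal N(0,1/n_i)$ entries. The matrix $V\in\mathbb R^{n\times n_d}$ has $\mathcal N(0,1/n)$ entries. Either $A\in\mathbb R^{m\times n}$ has $\mathcal N(0,1/m)$ entries, or $A=I$, in which case we set $m=\infty$. All entries are independent, and $y\in\mathbb R^n$ is fixed. Define

$$\Lambda=\sum_{i=1}^d\frac1{n_i}+\frac1n+\frac1m,\qquad
\nu^2=\sum_{i=1}^d\frac{2(2^i-1)}{n_i}+\Big(2^d(1+\|y\|^2)-1\Big)\Big(\frac1n+\frac1m\Big).$$

Note that $\Lambda\le\nu^2$. We write $D_vf$ for the one-sided directional derivative and $\partial f$ for the Clarke subdifferential. A point $x$ is *critical* if $0\in\partial f(x)$. Every local minimum is critical.

**Theorem 3.1.** *There are absolute constants $C,c>0$ with the following property. Let $s\ge k$ and suppose that*

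$$(s+\log d)\,\Lambda\le c.\tag{3.1}$$

*Then with probability at least $1-Ce^{-s}$, every $x\in\mathbb R^k$ with $\|x\|>C\sqrt s\,\nu$ satisfies*

$$\langle x,\zeta\rangle\ge2^{-d-1}\|x\|^2\quad\text{for all }\zeta\in\partial f(x),\qquad\text{and}\qquad D_{-x/\|x\|}f(x)\le-2^{-d-1}\|x\|.\tag{3.2}$$

Condition (3.1) holds if $n_i\ge Cd(s+\log d)$ for all $i$ and $n,m\ge C(s+\log d)$.

To compare with the earlier theorem, suppose that

$$N=\min(n_1,\dots,n_d,n,m)\ge k\varepsilon^{-2},\qquad \varepsilon^2(d+2)(1+\log d)\le c .$$

Taking $s=\varepsilon^2N$ gives (3.2) outside a ball of radius $C2^{d/2}\varepsilon(1+\|y\|)$, with probability at least $1-Ce^{-\varepsilon^2N}$. This contains the theorem of Song et al. when $A=I$. For Gaussian $A$, their condition on $m$ is printed with $\varepsilon^{-1}$. Section 6 shows that this must be $\varepsilon^{-2}$, and Theorem 3.1 contains the corrected statement.

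Our second result describes the interior of the ball. Almost surely $f$ is smooth near $0$, and we set $x^\sharp=-2^d\nabla f(0)$.

**Theorem 3.2.** *There are absolute constants $C,c>0$ with the following property. Suppose that $s\ge k$, that (3.1) holds, and that $\rho=\sqrt s\,\nu\le c$. Put $\ell=\log(1/\rho)$. With probability at least $1-Ce^{-s}$, the function $f$ has a global minimizer $x_*$, and:*

*(a) Every critical point $x$ satisfies $\|x-x_*\|\le C\rho^2\ell$.*

*(b) Every critical point $x$ satisfies $\|x-x^\sharp\|\le C\rho^{3/2}\sqrt\ell$.*

*(c) Let $x^{(0)}=0$ and $x^{(h+1)}=x^{(h)}-2^d\zeta^{(h)}$, with any $\zeta^{(h)}\in\partial f(x^{(h)})$. Then $\|x^{(h)}-x_*\|\le C\rho^2\ell$ for all $h\ge\log_2\ell$.*

Part (b) is an analogue of Bahadur's (1966) representation of sample quantiles. It leads to a matching lower bound on the radius.

**Theorem 3.3.** *Consider a sequence of problems in which $k$, $d$, the widths, $m$ and $y$ may all vary.*

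*(a) Suppose that $k\nu^2\to0$ and $\Lambda\log d\to0$. Let $\hat x$ be any measurably chosen critical point. If $k$ is fixed, then $\hat x/\nu\Rightarrow\mathcal N(0,I_k)$. If $k\to\infty$, then $\|\hat x\|/(\sqrt k\,\nu)\to1$ in probability.*

*(b) Suppose only that $\Lambda\to0$. Fix $r>0$, and let $x$ be deterministic with $\|x\|=r\nu$. Then $\mathbb P(D_{-x/\|x\|}f(x)>0)\to\mathbb P(\mathcal N(0,1)>r)$.*

Thus $\sqrt k\,\nu$ is the true size of the critical points when it is small. By (b), the factor $\nu$, including its exponential dependence on depth, is needed in Theorem 3.1 even when the radius is large.

## 4 Proof of Theorem 3.1

Throughout, $C,c>0$ are absolute constants that may change from line to line. Up to and including Lemma 4.5 we assume only that

$$s\ge k,\qquad s\Lambda\le c_0 .$$

The absolute constant $c_0\le1/2$ will be decreased finitely many times, and the other constants in these lemmas do not depend on it.

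We treat $V$ and $A$ as further layers. Set $W_{d+1}=V$ and $n_{d+1}=n$. If $A$ is Gaussian, also set $W_{d+2}=A$ and $n_{d+2}=m$. Let $L\in\{d+1,d+2\}$ be the number of layers, so that $\Lambda=\sum_{i\le L}1/n_i$. For $i>d$, let $b_i$ be an auxiliary independent vector with $\mathcal N(0,1/n_i)$ entries. Write $\tilde W_i=(W_i\;\,b_i)$, with rows $w_{ia}$.

A quantity indexed by $i$ is *predictable* if it depends only on the first $i-1$ layers. We write $\mathbb E_i$ for expectation conditional on those layers.

We will use Bernstein's inequality in the following form. Let $X_{ia}$ be a function of $w_{ia}$ and the first $i-1$ layers. Suppose that $\mathbb E_i|X_{ia}|^q\le q!\,\theta_{ia}c_i^q$ for all integers $q\ge2$, with deterministic $\theta_{ia}$ and $c_i$. Then for $p>0$, with probability at least $1-2e^{-p}$,

$$\max_h\Big|\sum_{i\le h}\sum_a(X_{ia}-\mathbb E_iX_{ia})\Big|\le C\Big(p\sum_{i,a}\theta_{ia}c_i^2\Big)^{1/2}+Cp\max_ic_i.\tag{4.1}$$

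Indeed, $\mathbb E_i e^{t(X_{ia}-\mathbb E_iX_{ia})}\le e^{2t^2\theta_{ia}c_i^2}$ when $|t|c_i\le1/2$, and the maximal inequality for nonnegative supermartingales applies.

Sometimes the moment bound for layer $i$ holds only on a predictable event. We then multiply $X_{ia}$ by the indicator of that event, and use (4.1) where all these indicators equal one. We do this without further comment.

A *gate* is a function $\gamma_{ia}\in[0,2]$ of $w_{ia}$ and the first $i-1$ layers such that $\gamma_{ia}(w)+\gamma_{ia}(-w)=2$ for almost every $w$. By symmetry, predictable vectors $v,v'$ satisfy

$$\mathbb E_i\sum_a\gamma_{ia}\langle w_{ia},v\rangle\langle w_{ia},v'\rangle=\langle v,v'\rangle.\tag{4.2}$$

**Lemma 4.1.** *Given gates and predictable unit vectors $v_i$, let $\mu_i=\sum_a\gamma_{ia}\langle w_{ia},v_i\rangle^2$.*

*(a) With probability at least $1-2e^{-p}$, every product of consecutive $\mu_i$ is at most $K_p=e^{C_0(1+p\Lambda)}$, where $C_0$ is absolute.*

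*(b) With probability at least $1-2e^{-c/\Lambda}$, we have $\mu_1\cdots\mu_i\ge1/2$ for all $i$.*

*Proof.* Apply (4.1) with $\theta_{ia}=1$ and $c_i=C/n_i$. By (4.2), all partial sums of $\mu_i-1$ have absolute value at most $C(\sqrt{p\Lambda}+p\Lambda)$. Since $\mu_i\le e^{\mu_i-1}$, this proves (a).

For (b), write $\Pi_i=\mu_1\cdots\mu_i$. By (4.1) with $p=c/\Lambda$, all partial sums of $\mathbf 1\{\Pi_{i-1}\le2\}\Pi_{i-1}(\mu_i-1)$ have absolute value at most $1/2$. By induction these sums equal $\Pi_i-1$. ∎

When we apply this lemma to the direction of a vector that vanishes, we use any fixed unit vector.

Next we rescale the network. Let $\beta_i=2^{(i-1)/2}$ for $i\le d$, and $\beta_i=0$ for $i>d$. For $x\in\mathbb R^k$ and $\lambda>0$, define

$$H_0=x,\qquad Z_i=(H_{i-1},\lambda\beta_i),\qquad H_i=\begin{cases}\sqrt2\,\sigma(\tilde W_iZ_i),&i\le d,\\ \tilde W_iZ_i,&i>d.\end{cases}$$

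By homogeneity, $H_L=\lambda2^{d/2}AG(x/\lambda)$. Add a direction of differentiation $u$, write $\xi=(x,\lambda,u)$, and consider the sets

$$\begin{aligned}
T_0&=\{\|x\|\le1,\ \lambda=1,\ \|u\|=1\},\\
T_j&=\{1/2\le\|x\|\le1,\ \lambda=2^{-j/2},\ u=x\},\qquad 1\le j<d,\\
T_d&=\{1/2\le\|x\|\le1,\ 0<\lambda\le2^{-d/2},\ u=x\}.
\end{aligned}$$

Fix $j\in\{0,\dots,d\}$. On $T_j$ use the metric $|\xi-\xi'|=\|x-x'\|+\|u-u'\|+2^{d/2}|\lambda-\lambda'|$. For each integer $t\ge0$, choose a deterministic $2^{-t}$-net $\Xi_t\subset T_j$ with $|\Xi_t|\le e^{Ck(t+1)}$. Let $\pi_t\xi$ be a point of $\Xi_t$ nearest to $\xi$. Put

$$\alpha_i=\max\big(1,2^{(\min(i,d)-j)/2}\big),\qquad Q_j^2=\sum_{i\le L}\alpha_i^2/n_i,$$

$$\operatorname{gap}(\xi,\xi')=\max_{i\le L}\Big(\|Z_i(\xi)-Z_i(\xi')\|+\|\tilde W_i(Z_i(\xi)-Z_i(\xi'))\|\Big).$$

**Lemma 4.2.** *(a) For fixed $\xi,\xi'\in T_j$, with probability at least $1-4e^{-p}$ we have $\operatorname{gap}(\xi,\xi')\le2K_p|\xi-\xi'|$.*

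*(b) There is an event $\mathcal E$ of probability at least $1-Ce^{-s}$ on which, for all $\xi\in T_j$ and $t\ge0$,*

$$\operatorname{gap}(\xi,\pi_t\xi)\le C2^{-t/2},\qquad\|Z_i(\xi)\|\le C\alpha_i\quad(i\le L),\qquad\|Z_i(\xi)\|\ge c\alpha_i\quad(i\le d).$$

*Proof.* (a) Let $r,r'$ be the preactivations of a hidden neuron at $\xi$ and $\xi'$. Set $\gamma=2(\sigma(r)-\sigma(r'))/(r-r')$, with $\gamma=1$ if $r=r'$. This is a gate, and $2(\sigma(r)-\sigma(r'))^2\le\gamma(r-r')^2$. In the linear layers take $\gamma=1$. With $v_i$ the direction of $Z_i(\xi)-Z_i(\xi')$, we get

$$\|Z_{i+1}(\xi)-Z_{i+1}(\xi')\|^2\le\mu_i\|Z_i(\xi)-Z_i(\xi')\|^2+(\lambda-\lambda')^2\beta_{i+1}^2 .$$

Since $\sum_i\beta_i^2\le2^d$, Lemma 4.1(a) bounds all these squared distances by $K_p|\xi-\xi'|^2$. A second application, with all gates equal to one, handles the multiplication by $\tilde W_i$.

(b) Apply (a) to all pairs in $\Xi_t\times\Xi_{t+1}$ with $p=Cs(t+1)$. The failure probabilities sum over pairs and over $t$ to at most $Ce^{-s}$. For small $c_0$ we have $K_p\le C2^{t/2}$, so $\operatorname{gap}(\pi_t\xi,\pi_{t+1}\xi)\le C2^{-t/2}$. Summation and continuity give the first bound.

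At a fixed $\xi$ we have $\|Z_{i+1}\|^2=\mu_i\|Z_i\|^2+\lambda^2\beta_{i+1}^2$, where the hidden gates are $2\cdot\mathbf 1\{\langle w_{ia},Z_i\rangle>0\}$. Lemma 4.1 with $p=Cs$ gives $\|Z_i\|^2\le C\alpha_i^2$ for all $i$, and $\|Z_i\|^2\ge\|x\|^2/2\ge1/8$ for $1\le i\le j$. Take a union bound over $\Xi_t$ for a large absolute $t$, and extend to $T_j$ by the first bound. Finally, for $j<i\le d$ we always have $\|Z_i\|\ge\lambda\beta_i=\alpha_i/\sqrt2$. ∎

The derivative of the network is discontinuous in $\xi$, so it needs a richer family of approximations than the nets provide. A *scheme* $S$ consists of a base point $\xi=(x,\lambda,u)\in T_j$ and, for each hidden layer $i$, an anchor $\xi_i\in T_j$ and a set $F_i$ of flipped neurons. Its gates are

$$\gamma_{ia}=2\cdot\mathbf 1\{\langle w_{ia},Z_i(\xi_i)\rangle>0\}\quad(a\notin F_i),\qquad\gamma_{ia}=2\cdot\mathbf 1\{\langle w_{ia},Z_i(\xi_i)\rangle\le0\}\quad(a\in F_i),$$

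and $\gamma_{ia}=1$ for $i>d$. For a deterministic scheme these are gates, because $Z_i\ne0$ for $i\le d$.

Let $P_i=\operatorname{diag}(\gamma_i)^{1/2}\tilde W_i$, and write $\bar U=(U,0)$. Starting from $B_0=0$ and $U_0=u$, define

$$B_i=P_i(B_{i-1},\lambda\beta_i),\quad U_i=H_i(\xi)-B_i\quad(1\le i\le j),\qquad\quad U_i=P_i\bar U_{i-1}\quad(i>j).$$

In the first $j$ layers the gates act only on the small vector $B_i$ contributed by the biases. This will keep the depth out of our estimates.

Write $V^\top A^\top Ay=\kappa g$ with $\kappa=\|A^\top Ay\|/\sqrt n$. Conditioning on $A$ shows that $g$ is standard Gaussian and independent of the hidden layers. If $y=0$, take any such $g$. Define

$$M(S)=\sum_{i=1}^L\Big(\langle P_i\bar U_{i-1},P_iZ_i(\xi)\rangle-\langle\bar U_{i-1},Z_i(\xi)\rangle\Big),\qquad Y(S)=\langle g,U_d\rangle,$$

and let $\Psi(S)=(M(S)/Q_j,\,Y(S))\in\mathbb R^2$. By (4.2), $M(S)$ is a sum of martingale differences for every deterministic scheme. For given weights, $\Psi(S)$ depends only on the base point and the values of the gates, and it is continuous in the base point.

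Write $\Psi(\xi)$ for the value at the scheme with base point and all anchors equal to $\xi$, and no flips. For this scheme $H_i=P_iZ_i$, and so $U_i=P_i\bar U_{i-1}$ for every $i$. The sum then telescopes to $M(\xi)=\langle U_L,H_L\rangle-\langle u,x\rangle$.

Call $z\in\mathbb R^k$ *regular* if no hidden preactivation of $G$ vanishes at $z$. If $z=x/\lambda$ is regular, then $U_L=2^{d/2}A\,D_uG(z)$, and hence

$$\langle u,\,2^d\nabla f(z)-z\rangle=M(\xi)/\lambda-2^{d/2}\kappa\,Y(\xi).\tag{4.3}$$

Our task is to bound $\Psi$ uniformly. We first compare two schemes.

**Lemma 4.3.** *Fix schemes $S,S'$ with base points $\xi,\xi'$, and numbers $p\ge1$ and $\delta\ge|\xi-\xi'|$. Let $J=\{i\le d:(\xi_i,F_i)\ne(\xi_i',F_i')\}$ and*

$$\eta=\delta+\delta^2+\Big(p+\sum_{i\in J}(|F_i|+|F_i'|)\Big)\max_{i\in J}\frac1{n_i},$$

*where an empty maximum is zero. Let $\mathcal D$ be the event that $\operatorname{gap}(\xi,\xi')\le\delta$ and $\operatorname{gap}(\xi_i,\xi_i')\le\delta$ for all $i\in J$. Outside an event of probability $Ce^{-p}$,*

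$$\|\Psi(S)\|\le CK_p^3\sqrt p\ \text{ on }\mathcal E,\qquad\|\Psi(S)-\Psi(S')\|\le CK_p^3\sqrt{p\eta}\ \text{ on }\mathcal E\cap\mathcal D.$$

*Proof.* Write $K=K_p$, and use primes for the quantities of $S'$. We discard a bounded number of events, each of probability at most $2e^{-p}$.

*Step 1: sizes.* Let $X_i=(B_{i-1},\lambda\beta_i)$ for $i\le j$, and $X_i=\bar U_{i-1}$ for $i>j$. Apply Lemma 4.1(a) to the directions of the $X_i$. For $i\le j$, both $\|X_i\|^2$ and $\|B_i\|^2$ are at most $K\lambda^2\sum_{h\le i}\beta_h^2\le K2^{i-j}$. On $\mathcal E$ we have $\|H_i\|\le\|Z_{i+1}\|\le C$ for $i\le j$, so $\|U_i\|^2\le CK$ in that range. The later layers contribute at most another factor $K$. Thus, with $\omega_i=\min(1,2^{i-j})$,

$$\|U_i\|^2\le CK^2,\qquad\|X_i\|^2\le CK^2\omega_i\qquad\text{for all }i.\tag{4.4}$$

The same holds for $S'$.

Apply (4.1) to $M(S)$ with $\theta_{ia}=1$ and $c_i=CK\alpha_i/n_i$. Since

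$$\alpha_i/n_i\le Q_j/\sqrt{n_i}\le Q_j\sqrt\Lambda,\tag{4.5}$$

we obtain $|M(S)|\le CKQ_j\sqrt p\,(1+\sqrt{p\Lambda})$. The Gaussian tail bound gives $|Y(S)|\le\sqrt{2p}\,\|U_d\|$. As $1+\sqrt{p\Lambda}\le CK$, the first claim follows.

*Step 2: differing gates.* We now work on $\mathcal E\cap\mathcal D$. The gates agree outside $J$. For $i\in J$, the angle between $Z_i(\xi_i)$ and $Z_i(\xi_i')$ is at most $C\delta/\alpha_i$. Put $\theta_{ia}=C\delta/\alpha_i+\mathbf 1\{a\in F_i\cup F_i'\}$. For predictable $v,v'$ and integers $q\ge1$, we claim that

$$\mathbb E_i\Big[\mathbf 1\{\gamma_{ia}\ne\gamma_{ia}'\}\,|\langle w_{ia},v\rangle\langle w_{ia},v'\rangle|^q\Big]\le q!\,\theta_{ia}\big(3\|v\|\|v'\|/n_i\big)^q.\tag{4.6}$$

By Cauchy–Schwarz it suffices to treat a unit vector $v=v'$. For $a\in F_i\cup F_i'$, drop the indicator. For other $a$, the gates differ only when the projection of $w_{ia}$ onto a plane containing $Z_i(\xi_i)$ and $Z_i(\xi_i')$ falls in a double wedge, which has probability at most $\theta_{ia}$. This event is independent of the length of the projection and of the orthogonal component. Hence $n_i\langle w_{ia},v\rangle^2$ is bounded by a $\chi^2_3$ variable independent of the event. Since $\mathbb E(\chi_3^2)^q\le3^qq!$, (4.6) follows.

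Let $\bar\theta_i=n_i^{-1}\sum_a\theta_{ia}$. For $i\le d$, the numbers $\omega_i/\alpha_i$ decay geometrically on both sides of $j$. Therefore

$$\max_{i\in J}\bar\theta_i\le C\eta,\qquad\sum_{i\in J}\omega_i\bar\theta_i\le C\eta,\qquad\max_{i\in J}p/n_i\le\eta.\tag{4.7}$$

*Step 3: distances.* Comparing coordinates gives

$$\|P_iX_i-P_i'X_i'\|^2\le\|P_i(X_i-X_i')\|^2+E_i,\qquad E_i=2\sum_{a:\gamma_{ia}\ne\gamma_{ia}'}\big(\langle w_{ia},X_i\rangle^2+\langle w_{ia},X_i'\rangle^2\big).\tag{4.8}$$

By (4.4), (4.6) and (4.7), we have $\sum_i\mathbb E_iE_i\le CK^2\eta$. Apply (4.1) over the layers in $J$, with $c_i=CK^2\omega_i/n_i$. By (4.7), both terms on its right side are at most $CK^2\eta$. So $\sum_iE_i\le CK^2\eta$.

Now apply Lemma 4.1(a) to the directions of $X_i-X_i'$, and iterate (4.8). For $i\le j$ this gives

$$\|B_i-B_i'\|^2\le K\Big(2^d(\lambda-\lambda')^2+\sum_hE_h\Big)\le CK^3\eta .$$

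Since $\|H_i(\xi)-H_i(\xi')\|\le\delta$ and $\|u-u'\|\le\delta$, we get $\|U_i-U_i'\|^2\le CK^3\eta$ for $0\le i\le j$. Iterating (4.8) from layer $j$ onward yields

$$\|U_i-U_i'\|\le CK^2\sqrt\eta\qquad\text{for all }i.\tag{4.9}$$

The Gaussian tail bound then gives $|Y(S)-Y(S')|\le CK^2\sqrt{p\eta}$.

*Step 4: the martingales.* Abbreviate $w=w_{ia}$, $\bar U=\bar U_{i-1}$, $Z=Z_i(\xi)$ and $Z'=Z_i(\xi')$. By (4.2), $M(S)-M(S')$ is the sum over $i$ and $a$ of the following expression minus its conditional mean:

$$\gamma_{ia}\langle w,\bar U-\bar U'\rangle\langle w,Z\rangle+\gamma_{ia}\langle w,\bar U'\rangle\langle w,Z-Z'\rangle+(\gamma_{ia}-\gamma_{ia}')\langle w,\bar U'\rangle\langle w,Z'\rangle .$$

For the first two terms, (4.4) and (4.9) allow us to use (4.1) with weights one and $c_i=CK^2\sqrt\eta\,\alpha_i/n_i$. By (4.5), they contribute at most $CK^2Q_j\sqrt{p\eta}\,(1+\sqrt{p\Lambda})$.

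The third term vanishes outside $J$. For it we use (4.6) and $c_i=CK\alpha_i/n_i$. By (4.5) and (4.7), it contributes at most

$$CKQ_j\Big(\sqrt{p\eta}+p\max_{i\in J}n_i^{-1/2}\Big)\le CKQ_j\sqrt{p\eta}.$$

This proves the second claim. ∎

Lemma 4.3 is useful only when the two schemes agree on the narrow layers. At scale $t$ we count as narrow the layers in

$$J_t=\{i\le d:\ n_i\le s2^{t/16}\}.$$

These sets increase from $J_0=\emptyset$ to all hidden layers. They contain few neurons, because

$$\sum_{i\in J_t}n_i\le(s2^{t/16})^2\Lambda\le s2^{t/8}.\tag{4.10}$$

Let $F_{i,t}(\xi)$ be the set of neurons in layer $i$ whose preactivation is positive at exactly one of $\xi$ and $\pi_t\xi$.

**Lemma 4.4.** *With probability at least $1-Ce^{-s}$, we have $\sum_{i\in J_t}|F_{i,t}(\xi)|\le Cs$ for all $t\ge0$ and $\xi\in T_j$.*

*Proof.* Fix $\xi'\in\Xi_t$. Call a neuron $(i,a)$ with $i\in J_t$ *fragile* if

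$$\sqrt{n_i}\,|\langle w_{ia},Z_i(\xi')\rangle|\le2^{-t/4}\|Z_i(\xi')\|.$$

Given all earlier rows, this has probability at most $2^{-t/4}$. By (4.10), the probability of having at least $h$ fragile neurons is at most $(es2^{-t/8}/h)^h$. For $h=\lceil Cs\rceil$ with $C$ large, these probabilities sum over $\xi'$ and $t$ to at most $Ce^{-s}$.

Now work on $\mathcal E$. If $a\in F_{i,t}(\xi)$ is not fragile at $\pi_t\xi$, its preactivation changes by at least $c2^{-t/4}/\sqrt{n_i}$. The squared changes in a layer sum to at most $\operatorname{gap}(\xi,\pi_t\xi)^2\le C2^{-t}$. So layer $i$ has at most $Cn_i2^{-t/2}$ such neurons. By (4.10), the total is at most $Cs$. ∎

Define $S_t(\xi)$ to be the scheme with base point and all anchors equal to $\pi_t\xi$, with $F_i=F_{i,t}(\xi)$ for $i\in J_t$, and with no other flips. It has exactly the gates of $\xi$ in the narrow layers, and the gates of $\pi_t\xi$ in the others.

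On the event of Lemma 4.4, $S_t(\xi)$ is specified by a net point and at most $Cs$ neurons out of at most $s2^{t/8}$. It therefore belongs to a deterministic family of at most $e^{Cs(t+1)}$ schemes.

**Lemma 4.5.** *With probability at least $1-Ce^{-s}$, for all $\xi\in T_j$ and $t\ge0$,*

$$\|\Psi(\xi)\|\le C\sqrt s,\qquad\|\Psi(\xi)-\Psi(S_t(\xi))\|\le C\sqrt s\,2^{-t/64}.$$

*Proof.* Work on $\mathcal E$ and the event of Lemma 4.4. Form $S_t'(\xi)$ from $S_{t+1}(\xi)$ by giving the layers in $J_t$ the anchors and flips of $S_t(\xi)$. Both descriptions produce the gates of $\xi$ in those layers. Hence $\Psi(S_t'(\xi))=\Psi(S_{t+1}(\xi))$.

The pair $(S_t(\xi),S_t'(\xi))$ belongs to a deterministic family of at most $e^{Cs(t+1)}$ pairs. In each pair the base points are within $2^{1-t}$, there are at most $Cs$ flips, and the two schemes agree on $J_t$. Apply Lemma 4.3 to every pair in this family, with $p=Cs(t+1)$ and $\delta=C2^{-t/2}$. The failure probabilities sum over pairs and over $t$ to at most $Ce^{-s}$.

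For the pairs that occur, $\mathcal D$ holds by Lemma 4.2(b). Since $n_i>s2^{t/16}$ for hidden layers outside $J_t$, we have $\eta\le C(t+1)2^{-t/16}$. Thus, for small $c_0$,

$$\|\Psi(S_{t+1}(\xi))-\Psi(S_t(\xi))\|\le Ce^{Cc_0(t+1)}\sqrt s\,(t+1)2^{-t/32}\le C\sqrt s\,2^{-t/64}.$$

For large $t$, all gates of $S_t(\xi)$ are those of $\xi$, and its base point tends to $\xi$. So $\Psi(S_t(\xi))\to\Psi(\xi)$, and summation gives the second bound. The first follows by taking $t=0$ and applying the first claim of Lemma 4.3, with $p=Cs$, to the $|\Xi_0|$ possible schemes $S_0(\xi)$. ∎

*Proof of Theorem 3.1.* For Gaussian $A$, standard Gaussian concentration gives $\|A\|\le2+\sqrt{n/m}$ and $\|Ay\|\le2\|y\|$ with probability at least $1-2e^{-m/2}\ge1-2e^{-s}$. On this event, and always when $A=I$,

$$2^{d/2}\kappa\le C\nu.\tag{4.11}$$

As $\xi$ ranges over $T_j$, the point $z=x/\lambda$ ranges over a set $\Omega_j$. These sets are the unit ball for $j=0$, the shell $2^{j/2-1}\le\|z\|\le2^{j/2}$ for $0<j<d$, and the region $\|z\|\ge2^{d/2-1}$ for $j=d$. Together they cover $\mathbb R^k$. From the definitions,

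$$Q_0^2\le2\nu^2,\qquad Q_j^2\le\Lambda+2^{-j}Q_0^2,\qquad Q_d^2=\Lambda .$$

Also $1/\lambda\le2\|z\|$ for $j\ge1$. In every case, therefore, $Q_j/\lambda\le C(\sqrt\Lambda\,\|z\|+\nu)$.

Let $r=C'\sqrt s\,\nu$, and let $j_0$ be the first index for which $\Omega_{j_0}$ meets $\{\|z\|>r\}$. For $j\ge j_0$, apply Lemma 4.5 with $s_j=s+2\log(1+j-j_0)$ in place of $s$. This is allowed by (3.1), because $s_j\le3(s+\log d)$. The total failure probability is at most $C\sum_je^{-s_j}\le Ce^{-s}$.

Use (4.3), with $u=z/\|z\|$ if $j=0$ and $u=x$ otherwise. For every regular nonzero $z\in\Omega_j$ we obtain

$$\Big|\,2^d\frac{\langle z,\nabla f(z)\rangle}{\|z\|}-\|z\|\,\Big|\le C\sqrt{s_j\Lambda}\,\|z\|+C\sqrt{s_j}\,\nu .$$

The first term on the right is at most $\|z\|/4$ if the constant in (3.1) is small. If $\|z\|>r$, then $\|z\|\ge2^{(j-j_0)/2}r/2$, while $s_j\le2^{j-j_0+1}s$. So the second term is at most $\|z\|/4$ if $C'$ is large. Thus $\langle z,\nabla f(z)\rangle\ge2^{-d-1}\|z\|^2$ at every regular $z$ with $\|z\|>r$.

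Each fixed $z$ is almost surely regular. By Fubini's theorem, almost surely the regular points have full measure. For a locally Lipschitz function, $\partial f(z)$ is the convex hull of the limits of gradients along sequences tending to $z$ within any set of full measure (Clarke, 1983, Theorem 2.5.1). The inequality therefore extends to all $\zeta\in\partial f(z)$ for all $\|z\|>r$. Finally, $D_vf(z)\le\max_{\zeta\in\partial f(z)}\langle v,\zeta\rangle$, which gives the second part of (3.2). ∎

## 5 Proofs of Theorems 3.2 and 3.3

*Proof of Theorem 3.2.* By Theorem 3.1, $f$ increases along rays outside the ball of radius $C\rho<1$. So a global minimizer $x_*$ exists, and all critical points lie in that ball.

Take $j=0$ and $t=\lceil64\log_2(1/\rho)\rceil$, and put $\Delta=\rho^2\ell$. Lemma 4.5 gives $\|\Psi(\xi)-\Psi(S_t(\xi))\|\le C\sqrt s\,\rho$ on $T_0$. The schemes $S_t(\xi)$ lie in a deterministic family of size $e^{Cs\ell}$.

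Let $p=Cs\ell$, with $C$ large enough for a union bound over pairs from this family. Since $s\Lambda\le\rho^2$, we have $p\Lambda\le C\Delta\le C$, and so $K_p\le C$. Apply Lemma 4.2(a) to all pairs in $\Xi_t$. Then apply Lemma 4.3 to all pairs of schemes in the family, with $\delta$ equal to $2K_p$ times the distance between their base points.

For $\xi=(x,1,u)$ and $\xi'=(x',1,u)$, the pair $S_t(\xi),S_t(\xi')$ has $\eta\le C(\|x-x'\|+\Delta)$. Hence, with probability at least $1-Ce^{-s}$, all such $\xi,\xi'$ satisfy

$$\|\Psi(\xi)-\Psi(\xi')\|\le C\sqrt{s\ell\,(\|x-x'\|+\Delta)} .$$

Combine this with (4.3), (4.11) and $Q_0\le\sqrt2\,\nu$. Take the supremum over $u$, and pass to subgradients as before. For all $x,x'$ in the open unit ball, $\zeta\in\partial f(x)$ and $\zeta'\in\partial f(x')$, we obtain

$$\|2^d(\zeta-\zeta')-(x-x')\|\le C_1\big(\sqrt{\Delta\|x-x'\|}+\Delta\big),\tag{5.1}$$

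with $C_1\ge1$ absolute. In the same way, the first bound of Lemma 4.5 gives

$$\|2^d\zeta-x\|\le C\rho.\tag{5.2}$$

For (a), take $x'=x_*$ and $\zeta=\zeta'=0$ in (5.1), and solve for $\|x-x_*\|$.

For (b), take $x'=0$ and $\zeta=0$. The left side of (5.1) is then $\|x^\sharp-x\|$, and $\|x\|\le C\rho$.

For (c), inequality (5.2) keeps the iterates in the ball of radius $C\rho$. Let $e_h=\max\{1,\|x^{(h)}-x_*\|/(4C_1^2\Delta)\}$. With $x=x^{(h)}$, $x'=x_*$ and $\zeta'=0$, the left side of (5.1) is $\|x^{(h+1)}-x_*\|$. It follows that $e_{h+1}\le\sqrt{e_h}$. Since $e_0\le C/\rho$, we have $e_h\le C$ once $2^h\ge\ell$. ∎

The lower bounds rest on a limit theorem at a single input.

**Lemma 5.1.** *Suppose that $\Lambda\to0$. For deterministic $x$ with $\|x\|=O(\nu)$ and deterministic unit vectors $u$,*

$$\langle u,\,2^d\nabla f(x)-x\rangle/\nu\Rightarrow\mathcal N(0,1).$$

*Proof.* By rotation invariance of $V$ and $A$, we may assume that all coordinates of $y$ are equal. Put $\tilde y=2^{d/2}y$. Take $\lambda=1$, use the gates of $x$, and let $U_0=u$ and $U_i=P_i\bar U_{i-1}$. Define

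$$R_i=\langle U_i,H_i\rangle\quad(i\le d),\qquad R_{d+1}=\langle VU_d,VH_d-\tilde y\rangle,\qquad R_{d+2}=\langle AVU_d,A(VH_d-\tilde y)\rangle .$$

Then $R_0=\langle u,x\rangle$, and almost surely $R_L=2^d\langle u,\nabla f(x)\rangle$. Given the earlier layers, $R_i-R_{i-1}$ is a sum of $n_i$ independent centered terms, one for each row. Set

$$N_i=\|Z_i\|^2\quad(i\le d),\qquad N_{d+1}=\|H_d\|^2+\|\tilde y\|^2,\qquad N_{d+2}=\|VH_d-\tilde y\|^2 .$$

Let $\tau_i=2$ for $i\le d$, and $\tau_i=1$ otherwise. Sign symmetry and the Gaussian fourth moment formula give

$$\Sigma_i:=\mathbb E_i(R_i-R_{i-1})^2=\frac{\tau_i\|U_{i-1}\|^2N_i+(2\tau_i-1)R_{i-1}^2}{n_i}.\tag{5.3}$$

The means of the $N_i$ are $\|x\|^2+2^i-1$ for $i\le d$, and $\|x\|^2+2^d(1+\|y\|^2)-1$ for $i>d$. Therefore

$$\sum_{i\le L}\tau_i\,\mathbb EN_i/n_i=\nu^2+O(\Lambda\|x\|^2)=(1+o(1))\,\nu^2 .$$

The multipliers of Lemma 4.1 satisfy $\mathbb E_i\mu_i=1$ and $\mathbb E_i\mu_i^2\le1+5/n_i$. So every product of consecutive multipliers is within $C\sqrt\Lambda$ of $1$ in mean square norm. Now $\|U_i\|^2$ is such a product. The ratio $N_i/\mathbb EN_i$ is a convex combination of such products, empty ones included, apart from the cross term $-2\langle VH_d,\tilde y\rangle$ in $N_{d+2}$. That term has second moment at most $(\mathbb EN_{d+2})^2/n$. By Cauchy–Schwarz,

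$$\mathbb E\big|\,\|U_{i-1}\|^2N_i-\mathbb EN_i\big|\le C\sqrt\Lambda\;\mathbb EN_i .$$

Since $R_{i-1}^2\le\|U_{i-1}\|^2N_i$, equation (5.3) gives $\max_i\mathbb ER_i^2\le\|x\|^2+\sum_i\mathbb E\Sigma_i=O(\nu^2)$. The terms in (5.3) containing $R_{i-1}^2$ thus have total mean $O(\Lambda\nu^2)$. We conclude that $\sum_i\Sigma_i/\nu^2\to1$ in probability.

The conditional fourth moments of the individual row terms sum to at most

$$C\sum_i\|U_{i-1}\|^4N_i^2/n_i^3\le C\Lambda\Big(\sum_i\Sigma_i\Big)^2=o_P(\nu^4).$$

Here we used $|\tilde y_a|=\|\tilde y\|/\sqrt n$. This verifies the conditional Lindeberg condition. A martingale difference array that satisfies this condition, and whose total conditional variance tends to one in probability, has a standard normal limit (Hall and Heyde, 1980, Section 3.2). ∎

*Proof of Theorem 3.3.* Part (b) is Lemma 5.1 with $u=x/\|x\|$.

For (a), put $\varepsilon=\sqrt k\,\nu$ and apply Theorem 3.2 with $s=k\varepsilon^{-1/3}$. Then $s\to\infty$, $\rho=\varepsilon^{5/6}$ and $s\Lambda\le\rho^2\to0$. Theorem 3.2(b) gives $\|\hat x-x^\sharp\|=o_P(\sqrt k\,\nu)$, so it suffices to consider $x^\sharp$. For fixed $k$, apply Lemma 5.1 at $x=0$ together with the Cramér–Wold theorem.

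Suppose that $k\to\infty$, and let $R=\|x^\sharp\|/(\sqrt k\,\nu)$. The law of $x^\sharp$ is rotation invariant, because the law of $W_1$ is. Hence $x_1^\sharp/\nu$ has the law of $Rg_1\sqrt k/\|g\|$, with $g\sim\mathcal N(0,I_k)$ independent of $R$. By Lemma 5.1 and Slutsky's theorem, $Rg_1\Rightarrow\mathcal N(0,1)$. Taking characteristic functions, $\mathbb Ee^{-t^2R^2/2}\to e^{-t^2/2}$ for every $t$. The continuity theorem for Laplace transforms gives $R\to1$ in probability. ∎

## 6 Comment on the Number of Measurements

In the July 2019 version of Song et al., the condition for Gaussian $A$ is

$$m\ge Ck\,\varepsilon^{-1}\log(1/\varepsilon)\log(n_1\cdots n_d).$$

This is too weak to give a radius of order $\varepsilon$. Fix $d$, take $y=0$, and let $\varepsilon\to0$ with $k=\lceil\varepsilon^{-5}\rceil$, $n_i=k^{i+1}$ and $n=n_d$. Let $m$ be the smallest value allowed. Their hypotheses hold, and their bound on the failure probability tends to zero. However,

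$$k\nu^2\asymp k/m\asymp\varepsilon/\log^2(1/\varepsilon).$$

By Theorem 3.3(a), the global minimizer has norm of order $\sqrt\varepsilon/\log(1/\varepsilon)$, which is much larger than $\varepsilon$. The discrepancy comes from the restricted isometry lemma quoted in their proof, whose exponent $\varepsilon m$ should be $\varepsilon^2m$. At fixed depth, Theorems 3.1 and 3.3 show that the correct order is $m\asymp k\varepsilon^{-2}$, with no logarithmic factor.

## 7 Discussion

Two quantities govern the landscape at initialization. The sum of reciprocal widths $\Lambda$ controls the radial derivative at large inputs, and $\nu$ sets the size of the critical points. Expansion plays no role. The formula for $\nu$ does explain why growing widths are useful: layer $i$ contributes variance of order $2^i/n_i$, so an additional neuron is worth more in a late layer.

The radius in Theorem 3.1 is optimal when $k\nu^2\to0$, and also when $k$ is bounded and $\Lambda\to0$. When $k\to\infty$ and the radius is not small, we have shown that the factor $\nu$ is necessary, but not the factor $\sqrt k$. We also do not know whether the product $kd$ in the width condition can be reduced, or whether the diameter $\rho^2\log(1/\rho)$ of the critical set is optimal. Finally, the tracking theorem of Song et al. starts from an exact global minimizer. It would be useful to extend it to the approximate minimizer supplied by Theorem 3.2(c).
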